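\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defa}{Definition}
\newtheorem{asm}{Assumption}

\newcommand{\W}{\mathbf{W}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bde}{\boldsymbol{\delta}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
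\DeclareMathOperator{\sr}{sr}

\begin{document}

\title{On Exact Inference of Network Topology under Generic Unknown Confirmation Bias in Cyber-Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when one noiseless opinion trajectory determines the weighted topology of a directed cyber-social network whose confirmation bias is unknown and whose information sources hold fixed, uncontrolled opinions. Mao and Akyol characterized exact inference for piece-wise linear bias and controlled sources. For unknown bias, their method is exact only for individuals who follow no source. We assume that the dynamics is contractive, and that each follower initially disagrees with one of her sources and can be reached from a follower. For every such network and an open dense set of smooth bias functions, the real weight vectors of a follower that fit the whole trajectory form an explicit affine space. The topology is then unique, among smooth models with no more followers than the true one, if and only if a Kalman-type rank condition holds. The condition does not involve the bias. When it holds, a linear program converges to the weights faster than every geometric sequence and gives the exact edge set after finitely many steps. For nondegenerate, strongly connected instances of the linear model, we also find the critical degree of smoothness that must be assumed of the bias.
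\end{abstract}

\section{Introduction}

Recovering the links of a network from the states of its nodes is a basic inverse problem in control, biology and the social sciences. Exact results on this problem can be grouped by what they assume about the node dynamics.

In the first group, the dynamics is known up to finitely many parameters. One trajectory of a linear system determines the system when a Krylov matrix has full rank \cite{SRS}, and undirected networks can be reconstructed from a constrained Lyapunov equation \cite{WTC}. For analytic systems spanned by a finite dictionary, a zero-one law for recovery from one experiment is proved in \cite{BHOT}.

In the second group, entire functions are unknown. Nonlinear edge functions are identified in \cite{VH}, where the graph is given and all nodes are excited. Without excitation, it is shown in \cite{SZS} that a trajectory determines a continuous vector field only if it is dense, whereas an analytic field may be determined even by a convergent spiral.

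This paper concerns social networks in which some individuals, the \emph{followers}, also listen to information sources. We use the model of \cite{MBA}, which adds \emph{confirmation bias} to the Friedkin--Johnsen dynamics \cite{FJ}: the weight that a follower gives to a source decreases with the distance between their opinions. The shape of this dependence is rarely known, and an observer can rarely dictate what the sources say.

The closest work is that of Mao and Akyol \cite{MA}. Their main theorem is a necessary and sufficient condition for exact inference when the bias is piece-wise linear and all sources are set to zero. When the bias is unknown, they recover the weights of the non-followers exactly and those of the followers only approximately. The sequel \cite{MHAT} adds noise and novelty bias, but it keeps a piece-wise linear model and needs the sources to express extreme opinions.

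We give a necessary and sufficient condition that needs neither a bias model nor control of the sources. The trajectory converges, so it never determines a smooth bias function. It can nevertheless determine the network. Our results concern noiseless data and contractive dynamics in which each follower initially disagrees with one of her sources and can be reached from a follower. They are as follows.
\begin{itemize}
\item For every choice of weights and innate opinions, and for an open dense set of smooth bias functions,
\begin{itemize}
\item we find all weight vectors of a follower that fit the whole trajectory, and show that the topology is unique among smooth models with no extra followers if and only if a rank condition holds (Theorem~\ref{thm:main});
\item under that condition, we give a linear program whose error decays faster than every geometric sequence (Theorem~\ref{thm:alg}).
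\end{itemize}
\item For a given bias whose modes are nonzero, nonresonant and excited, we show that an explicit finite degree of smoothness suffices. This degree is critical in the linear setting of \cite{MA} when the network is strongly connected and the opinions of some follower, together with their limit, are all distinct (Theorem~\ref{thm:smooth}).
\end{itemize}

Section II introduces the model, the earlier result and three inference problems. Sections III, IV and V solve them in turn. Section VI contains examples, and Section VII concludes. Proofs are in the appendices.

\section{Preliminaries}

\subsection{Notation}
We write $\e_i$ for the $i$th unit vector, $\mathbf{1}$ for the vector of ones, $\sr(\cdot)$ for the spectral radius, and $[z^m]$ for the coefficient of $z^m$ in a power series. Smooth means $C^\infty$, and $C^\sigma$ is the usual H\"older class. For a subspace $\RR$, the notation $\bet\perp\RR$ means that $\bet^\top\y=0$ for all $\y\in\RR$.

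The individuals form the set $\mathbb{V}=\{1,\ldots,n\}$, and the sources form a finite set $\mathbb{K}$. Individual $i$ follows the sources in $\mathbb{K}_i\subseteq\mathbb{K}$. The set of followers $\II=\{i:\mathbb{K}_i\neq\emptyset\}$ is nonempty. The weight matrix $\W=[w_{i,j}]$ is nonnegative, with zero diagonal and row sums at most one. Its $i$th row is $\w_i^\top$. If $w_{i,j}>0$, there is an edge from $j$ to $i$, and $j$ is a neighbor of $i$.

\subsection{Social Network Model}
The dynamics of \cite{MBA,MA} is
\begin{align}
x_i(k+1)=\alpha_i(k)s_i+\sum_{j\in\mathbb{V}}w_{i,j}x_j(k)+\sum_{d\in\mathbb{K}_i}g_{i,d}(|x_i(k)-u_d|)\,u_d,\qquad x_i(0)=s_i. \label{model}
\end{align}
Here $s_i\in[0,1]$ is an innate opinion, $u_d\in[0,1]$ is the fixed opinion of source $d$, and $g_{i,d}$ is a bias function. The resistance $\alpha_i(k)$ makes the weights sum to one. Eliminating it gives
\begin{align}
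x_i(k+1)=\w_i^\top\x(k)+f_i(x_i(k)),\qquad
f_i(y)\triangleq(1-\w_i^\top\mathbf{1})s_i+\sum_{d\in\mathbb{K}_i}(u_d-s_i)\,g_{i,d}(|y-u_d|). \label{dyn}
\end{align}
We abbreviate this as $\x(k+1)=F(\x(k))$. For a non-follower, $f_i$ is constant. The following assumption is in force throughout.

\begin{asm}\label{asm}
(A1) Each follower $l$ has a source $d(l)\in\mathbb{K}_l$ with $u_{d(l)}\neq s_l$. (A2) Each follower can be reached from a follower, possibly herself, by a directed path of positive length.
\end{asm}

When all sources are zero, (A1) is the condition $x_l(0)\ne0$ of \cite{MA}. Condition (A2) holds in every strongly connected network with $n\ge2$.

A family $g=(g_{i,d})$ of smooth functions on $[0,1]$ is \emph{admissible} if
\begin{align}
g_{i,d}>0,\qquad g_{i,d}'<0,\qquad \w_i^\top\mathbf{1}+\sum_{d\in\mathbb{K}_i}g_{i,d}(0)<1\quad(i\in\II),\qquad \sr(\W+\mathbf{D})<1, \label{adm}
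\end{align}
where $\mathbf{D}$ is diagonal with entries $\sum_{d\in\mathbb{K}_i}|u_d-s_i|\max|g_{i,d}'|$. The admissible families form an open set $\GG$ in the $C^\infty$ topology.

For $g\in\GG$, the map $F$ preserves $[0,1]^n$, and $|F(\x)-F(\y)|\le(\W+\mathbf{D})|\x-\y|$ entrywise. Hence $F$ contracts a weighted maximum norm by a factor $\rho\in(0,1)$, and the same norm and factor work for all nearby $g$. There is thus a unique equilibrium $\x^*$, and
\begin{align}
\bxi(k)\triangleq\x(k)-\x^*=O(\rho^k) \label{decay}
\end{align}
locally uniformly in $g$. Moreover, $\x(k)$ depends continuously on $g$, uniformly in $k$.

For a follower $l$, the value $x_l^*$ is a convex combination that gives positive weight to both $s_l$ and $u_{d(l)}$, so $0<x_l^*<1$. We call $g\in\GG$ \emph{regular} if $x_l^*\ne u_d$ for all $l\in\II$ and $d\in\mathbb{K}$. Then $F$ is smooth near $\x^*$, and we put
\begin{align}
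a_l\triangleq f_l'(x_l^*),\qquad c_{l,m}\triangleq f_l^{(m)}(x_l^*)/m!\quad(m\ge2),\qquad \J\triangleq\W+\diag\{a_1,\ldots,a_n\}. \nonumber
\end{align}
Note that $a_l=0$ for $l\notin\II$ and that $\sr(\J)\le\rho$.

\subsection{Related Prior Work}
By the \emph{linear setting} we mean the case of a single source with opinion $0$ and bias functions $g_i(t)=\beta_i-\gamma_it$. The increments $\Delta(k)\triangleq\x(k+1)-\x(k)$ then obey $\Delta(k+1)=\J\Delta(k)$. Let
\begin{align}
\mathbf{P}=\sum_{k=0}^{n-1}\Delta(k)\Delta(k)^\top,\qquad \mathbf{Q}=\sum_{k=0}^{n-1}\Delta(k+1)\Delta(k)^\top. \nonumber
\end{align}
Theorems 2 and 3 of \cite{MA} state that, under (A1), an observer who knows that the setting is linear can infer the model exactly if and only if $\rank\mathbf{P}=n$. In that case $\J=\mathbf{Q}\mathbf{P}^{-1}$. The competing weights in this statement are arbitrary real numbers.

For an unknown bias, the increment of a follower contains the additional unknown $f_i(x_i(k+1))-f_i(x_i(k))$. Each observation then adds one equation and one unknown to her row. This is why Theorem 4 of \cite{MA} covers only non-followers. We use the smoothness of $f_i$ at the equilibrium to tie these unknowns together.

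\subsection{Problem Formulation}
In all three problems, the bias is unknown and the sources are uncontrolled.

\textbf{Inference Problem I}: Decide, for a \textbf{generic} smooth bias, whether the \textbf{whole trajectory} determines the network.

\textbf{Inference Problem II}: Compute the network from a \textbf{finite record}.

\textbf{Inference Problem III}: For a \textbf{given} bias, find \textbf{how much smoothness} the observer must assume.

\section{Inference Problem I}

\subsection{Solvability of Inference Problem I}

\begin{defa}[Solvability]
A \emph{candidate} consists of a real matrix $\widetilde\W$ with zero diagonal and functions $\tilde f_i:[0,1]\to\mathbb{R}$, each smooth near $x_i^*$, such that
\begin{align}
x_i(k+1)=\tilde\w_i^\top\x(k)+\tilde f_i(x_i(k))\quad\text{for all } i\in\mathbb{V},\ k\ge0. \nonumber
\end{align}
Its followers are the individuals with nonconstant $\tilde f_i$. The problem is \emph{solvable} if every candidate with at most $|\II|$ followers has $\widetilde\W=\W$ and follower set $\II$.
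\end{defa}

Candidates need not have the form \eqref{dyn}, so solvability uses no knowledge of the sources. In Theorem~\ref{thm:main}, $|\II|$ is also the smallest number of followers of any candidate, so it need not be known either.

Let $\B$ have the columns $\e_l$, $l\in\II$, and let $\bb$ have the entries $b_i=\sum_jw_{i,j}(s_j-s_i)$. Define
\begin{align}
\Cm\triangleq[\B,\W\B,\ldots,\W^{n-1}\B,\ \W^n\bb,\ldots,\W^{2n-1}\bb]. \label{defC}
\end{align}
This matrix depends on neither the bias nor the source opinions. Let $\RR$ be the complex column space of $[\B,\ldots,\W^{n-1}\B]$. The columns of $\J-\W$ lie in the range of $\B$. Hence $\RR$ is the smallest subspace that contains this range and is invariant under $\W$, or equivalently under $\J$. Since $f_i$ is constant for non-followers, induction on $k$ gives
\begin{align}
\bxi(k)-\W^k\bxi(0)\in\RR,\qquad \Delta(k)-\W^k\bb\in\RR. \label{quot}
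\end{align}

We first describe how the trajectory approaches $\x^*$. List the eigenvalues of $\J$ with multiplicity as $\lambda_1,\ldots,\lambda_n$. Let $\Gamma$ be the set of nonzero products $\lambda_1^{p_1}\cdots\lambda_n^{p_n}$ with integers $p_j\ge0$. For each $\varepsilon>0$, only finitely many $\nu\in\Gamma$ have $|\nu|\ge\varepsilon$. A sequence $y(k)$ has an \emph{expansion} if there are polynomials $P_\nu$, $\nu\in\Gamma$, such that
\begin{align}
y(k)=\sum_{|\nu|\ge\varepsilon}P_\nu(k)\nu^k+O(\varepsilon^k)\quad\text{for every }\varepsilon>0. \nonumber
\end{align}
We call $P_\nu$ the coefficient at the \emph{base} $\nu$.

An eigenvalue $\lambda\ne0$ is \emph{nonresonant of order $M$} if exactly one exponent vector $(p_1,\ldots,p_n)$ gives the product $\lambda^M$. Such an eigenvalue is simple and is nonresonant of every smaller order, and none of $\lambda^2,\ldots,\lambda^M$ is an eigenvalue. For its eigenvector $\vv$, define $\K(z)=\sum_{m=1}^M\K^{(m)}z^m$, with components $K_l(z)$, by the recursion
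\begin{align}
\K^{(1)}=\vv,\qquad \K^{(m)}=(\lambda^m\Id-\J)^{-1}\sum_{l\in\II}\e_l\,[z^m]\sum_{p=2}^mc_{l,p}K_l(z)^p. \label{defK}
\end{align}
This is the classical parameterization of an invariant curve \cite{CFL}. The next lemma belongs to the theory of Poincar\'e and Sternberg \cite{St}. We prove it because $\J$ may be singular and its other eigenvalues may be resonant.

\begin{lem}\label{lem:exp}
Let $g$ be regular, and let $\phi$ be smooth near $\mathbf{0}$.
\begin{enumerate}
\item The sequence $\bxi(k)$ has a unique expansion, with zero coefficient at $1$. The expansion of $\phi(\bxi(k))$ is obtained by substituting it into the Taylor series of $\phi$.
\item If $\lambda$ is nonresonant of order $M$, the coefficient of $\bxi(k)$ at $\lambda$ is $A_\lambda\vv$ for a constant $A_\lambda$, the \emph{amplitude} of $\lambda$. For $1\le m\le M$, the coefficient of $\phi(\bxi(k))$ at $\lambda^m$ is $A_\lambda^m[z^m]\phi(\K(z))$, where $\phi$ stands for its Taylor series.
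\end{enumerate}
\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

A second candidate for row $i$ gives a relation $\bet^\top\bxi(k)=h(\xi_i(k))$ with $h(0)=h'(0)=0$. By Lemma~\ref{lem:exp}, the same function $h$ must work on every curve with nonzero amplitude. For a set $\Lambda$ of eigenvalues that are nonresonant of order $M$, we therefore consider the linear system
\begin{align}
\bet^\top\K(z)\equiv\sum_{p=2}^Mh_pK_i(z)^p \pmod{z^{M+1}}\quad\text{for the curve of each }\lambda\in\Lambda \label{sys}
\end{align}
in the complex unknowns $(\bet,h_2,\ldots,h_M)$. If $\lambda$ is not an eigenvalue of $\W$, then $\vv=(\lambda\Id-\W)^{-1}(\J-\W)\vv$ lies in $\RR$, and so does every $\K^{(m)}$. If this holds for all $\lambda\in\Lambda$, each $(\bet,0,\ldots,0)$ with $\bet\perp\RR$ solves \eqref{sys}. We call these solutions \emph{trivial}. The main step is to show that generically there are no others.

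\begin{prop}\label{prop:alg}
Let $g$ be regular, with $(a_l)_{l\in\II}$ algebraically independent over the field generated by the weights. Then $\J$ has a nonempty set $\Lambda$ of eigenvalues with the following properties.
\begin{enumerate}
\item Each $\lambda\in\Lambda$ is nonresonant of every order and is not an eigenvalue of $\W$. Its left eigenvector is nonzero at some follower.
\item For each large $M$, there is a nonzero polynomial in the $c_{l,m}$, $m\le M$, that depends only on $\J$ and $M$. Wherever it does not vanish, \eqref{sys} has only trivial solutions for every $i\in\II$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

We now specify the generic set. By (A2) the graph has a cycle, so $\W$ has a nonzero eigenvalue. Let $\omega$ be the least modulus of such an eigenvalue. For a follower $l$, put $t_l(k)=|x_l(k)-u_{d(l)}|$, with limit $t_l^*$. Call $t_l(k)$ \emph{isolated} if it lies outside the closure of $\{t_l(k'):k'\ne k\}$. Let $\GG^\circ$ consist of the regular $g$ for which some $M\ge2$ and some nonempty set $\Lambda$ of eigenvalues satisfy the following conditions.
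\begin{description}
\item[G1:] Each $\lambda\in\Lambda$ is nonresonant of order $M$, is not an eigenvalue of $\W$, and has a left eigenvector that is nonzero at some follower. Also $\sr(\J)^{M+1}<\omega$. For every $i\in\II$, we have $a_i\ne0$, and \eqref{sys} has only trivial solutions.
\item[G2:] $A_\lambda\ne0$ for all $\lambda\in\Lambda$.
\item[G3:] $t_l(k)$ is isolated for all $l\in\II$ and $k<n$.
\end{description}

\begin{prop}\label{prop:gen}
The set $\GG^\circ$ is open and dense in $\GG$.
\end{prop}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{lem}\label{lem:key}
For $g\in\GG^\circ$ there is $\tau\in(0,1)$ with the following property. Let $i\in\II$ and $\bet\in\mathbb{R}^n$, and let $h$ be smooth near $0$ with $h(0)=h'(0)=0$. If the coefficients of $\bet^\top\bxi(k)-h(\xi_i(k))$ vanish at all bases of modulus at least $\tau$, then $\bet\in\ker\Cm^\top$.
\end{lem}
\begin{IEEEproof}
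See Appendix D.
\end{IEEEproof}

\subsection{Exact Solution to Inference Problem I}
In the main theorem only the bias is generic. The weights and innate opinions need not be.

\begin{thm}\label{thm:main}
Fix weights, innate opinions and sources that satisfy Assumption~\ref{asm}. For every $g$ in the open dense subset $\GG^\circ$ of $\GG$, the following hold.
\begin{enumerate}
\item Each $i\in\II$ is a follower of every candidate. The $i$th rows of the candidates form exactly the affine space $\w_i+\ker\Cm^\top$.
\item The inference problem is solvable if and only if
\begin{align}
\rank\Cm=n. \label{rank}
\end{align}
\item Let $i\in\II$ and $\bet\in\ker\Cm^\top$, with $\eta_j\ge0$ whenever $w_{i,j}=0$. For small $\varepsilon>0$, the model \eqref{model} with $\w_i$ replaced by $\w_i+\varepsilon\bet$ has an admissible bias that produces the same trajectory.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
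See Appendix E.
\end{IEEEproof}

Parts 1 and 3 also settle the case of sign constraints: a follower's row is unique among nonnegative rows exactly when no nonzero $\bet$ as in part 3 exists. For almost all weights, \eqref{rank} can be read from the graph.

\begin{cor}\label{cor:graph}
Suppose that every non-follower can be reached from a follower. If every set $\mathbb{S}$ of non-followers has at least $|\mathbb{S}|$ distinct neighbors, then \eqref{rank} holds for almost all weights on the graph and all innate opinions. Otherwise it fails for all of them.
\end{cor}

\begin{cor}\label{cor:bias}
Let $g\in\GG^\circ$, let \eqref{rank} hold, and let $i\in\II$. Then the trajectory determines the values $f_i(x_i(k))$ and the Taylor series of $f_i$ at $x_i^*$. If $i$ follows one source, whose opinion is known, and her bias function is known to be analytic on $[0,1]$, then that function is determined.
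\end{cor}

Both corollaries are proved in Appendix F.

\begin{rem}
In the linear setting with nonsingular $\J$, the condition $\rank\mathbf{P}=n$ implies \eqref{rank}. Indeed, the vectors $\Delta(n+k)=\J^n\Delta(k)$, $0\le k<n$, then span $\mathbb{R}^n$, and by \eqref{quot} they lie in the range of $\Cm$. Section VI gives networks that satisfy \eqref{rank} although $\rank\mathbf{P}<n$ for all parameter values.
\end{rem}

\section{Inference Problem II}
The use of the whole trajectory in Theorem~\ref{thm:main} cannot be avoided.

\begin{prop}\label{prop:finite}
For each $T$, the following holds on an open dense subset of $\GG$. Let $i\in\II$, and replace $\w_i$ by any sufficiently close nonnegative row with zero $i$th entry. Then some admissible bias reproduces $\x(0),\ldots,\x(T)$.
\end{prop}
\begin{IEEEproof}
See Appendix G.
\end{IEEEproof}

A finite record still gives the exact edge set and a close approximation of the weights. Algorithm~1 removes the unknown function by a polynomial fit, in the spirit of partially linear regression \cite{Ro}. It uses neither the source opinions nor the innate opinions.

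\begin{algorithm}[ht]
\caption{Inference of row $i$}
\KwIn{$\x(m),\ldots,\x(2m+1)$. Below, $\hat\w_i$ ranges over the vectors in $[0,1]^n$ with zero $i$th entry.}
\eIf{some $\hat\w_i$ and $\theta_0\in\mathbb{R}$ satisfy $x_i(k+1)=\hat\w_i^\top\x(k)+\theta_0$ for $m\le k\le2m$}
{declare $i$ a non-follower and return $\hat\w_i$\;}
{declare $i$ a follower and return the vector $\hat\w_i$ of a solution of the linear program
$\displaystyle\min_{\hat\w_i,\ |\theta_p|\le m}\ \max_{m\le k\le2m}\Big|x_i(k+1)-\hat\w_i^\top\x(k)-\sum_{p=0}^m\theta_p\,(x_i(k)-x_i(m))^p\Big|$\;}
\end{algorithm}

\begin{thm}\label{thm:alg}
Let $g\in\GG^\circ$, and let \eqref{rank} hold. For all large $m$, Algorithm~1 finds the follower set and the rows of the non-followers exactly. For each follower $i$,
\begin{align}
\|\hat\w_i-\w_i\|=O(\kappa^m)\quad\text{for every }\kappa>0. \nonumber
\end{align}
In particular, for all large $m$ we have $\hat w_{i,j}>2^{-m}$ exactly when $w_{i,j}>0$.
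\end{thm}
\begin{IEEEproof}
See Appendix H.
\end{IEEEproof}

\begin{rem}
The constants and the required size of $m$ depend on the instance. The method uses exponentially small differences between opinions, and we make no claim about noisy data.
\end{rem}

\section{Inference Problem III}
A particular bias, such as a piece-wise linear one, need not belong to $\GG^\circ$. The next theorem has explicit hypotheses that such a bias can meet. A \emph{$C^\sigma$ candidate} is defined like a candidate, except that each $\tilde f_i$ need only be $C^\sigma$ near $x_i^*$.

\begin{thm}\label{thm:smooth}
Let $g$ be regular. Suppose that all eigenvalues of $\J$ are nonzero and nonresonant of order one, and have nonzero amplitudes. Order them so that $|\lambda_1|\ge\cdots\ge|\lambda_n|$, and put
\begin{align}
\sigma^*\triangleq\frac{\ln|\lambda_n|}{\ln|\lambda_1|}. \nonumber
\end{align}
\begin{enumerate}
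\item If $\sigma>\sigma^*$, every $C^\sigma$ candidate has $\widetilde\W=\W$, whatever its number of followers.
\item Suppose also that the setting is linear and the network is strongly connected. Let $i$ be a follower for whom $x_i^*,x_i(0),x_i(1),\ldots$ are pairwise distinct. If $0<\sigma<\sigma^*$, some $C^\sigma$ candidate differs from the true model only in row $i$ and has $\tilde\w_i\ne\w_i$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix I.
\end{IEEEproof}

\begin{rem}
In the linear setting with such a spectrum, $\Delta(k)=\J^k(\J-\Id)\bxi(0)$, so the amplitudes are all nonzero exactly when $\rank\mathbf{P}=n$. On these instances the condition of \cite{MA} remains sufficient for an observer who sees the whole trajectory and knows only that the bias is smooth.
\end{rem}

\section{Examples}

\subsection{The Twelve-Individual Network of Mao and Akyol}
The network in Section VI-A of \cite{MA} is strongly connected, with $\II=\{1,2,3,4\}$. Suppose that $\bet^\top\W=\nu\bet^\top$ and $\eta_1=\cdots=\eta_4=0$. Columns 4 and 5 give $\eta_5=\eta_6=0$. Columns 6 and 12 give $0.5\eta_7+0.2\eta_{12}=0$ and $\nu\eta_{12}=0$, so $\nu\eta_7=0$. Columns 7 to 10 then give $\eta_8=\cdots=\eta_{11}=0$. Column 11 gives $0.2\eta_7+0.5\eta_{12}=0$, whence $\bet=\mathbf{0}$. By the eigenvector test for controllability, $\RR=\mathbb{C}^{12}$. Thus \eqref{rank} holds, and the entire network is determined under a generic unknown bias.

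\subsection{Networks Beyond the Linear Condition}
Place $r\ge2$ followers on a directed cycle. Give each of them one non-follower who listens only to her and influences nobody, so that $n=2r$. In the linear setting $\J$ has $r$ zero columns, so $\rank\mathbf{P}\le r+1<n$ for all parameter values. However, $[\B,\W\B]$ has rank $n$ for all positive weights, so \eqref{rank} holds.

\subsection{Four Derivatives Suffice and Three Do Not}
In the linear setting, take two followers with $w_{1,2}=w_{2,1}=0.2$, $s_1=s_2=1$, $g_1(t)=0.4-0.3t$ and $g_2(t)=0.5-0.3t$. The eigenvalues of $\J$ are $0.5$ and $0.1$, and
\begin{align}
\Delta(k)=-0.15\,(0.5)^k[1,1]^\top+0.05\,(0.1)^k[1,-1]^\top. \nonumber
\end{align}
Both opinions decrease strictly. Both parts of Theorem~\ref{thm:smooth} apply, with $\sigma^*=\log_210\approx3.32$.

\section{Conclusion}
We have characterized exact topology inference without a bias model and without control of the sources, for contractive dynamics under Assumption~\ref{asm} and a generic smooth bias. The criterion is a controllability condition in which the followers act as inputs, although no input is applied. Under this condition a linear program recovers the network. We have also found the critical smoothness on nondegenerate, strongly connected linear instances.

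Followers who violate (A2) are not covered. It also remains open to find the critical smoothness for a nonlinear bias, and the best accuracy attainable from noisy opinions.

\appendices

\section*{Appendix A: Proof of Lemma \ref{lem:exp}}
An \emph{exponential polynomial} is a finite sum $\sum P_\nu(k)\nu^k$ with nonzero bases $\nu$. We use the following fact.
\begin{itemize}
\item[(E)] An exponential polynomial with a nonzero coefficient at a base of modulus greater than $\varepsilon$ is not $O(\varepsilon^k)$.
\end{itemize}
Indeed, its generating function has a pole in the disk of radius $1/\varepsilon$. By (E), expansions are unique. They can be added and multiplied termwise.

\emph{Part 1.} Suppose that $\bxi(k)=\mathbf{E}(k)+O(\varepsilon^k)$, where $\varepsilon\le\rho$ and $\mathbf{E}$ is an exponential polynomial with bases in $\Gamma\setminus\{1\}$. By \eqref{decay}, this holds for $\varepsilon=\rho$ and $\mathbf{E}=\mathbf{0}$. Choose $q$ with $\rho^{q+1}\le\rho\varepsilon$, and let $N$ collect the terms of degrees $2,\ldots,q$ in the Taylor series of $F$ at $\x^*$. Both $\bxi(k)$ and $\mathbf{E}(k)$ are $O(\rho^k)$, so
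\begin{align}
\bxi(k+1)=\J\bxi(k)+N(\mathbf{E}(k))+\mathbf{r}(k),\qquad \mathbf{r}(k)=O((\rho\varepsilon)^k). \nonumber
\end{align}
The linear recurrence with forcing $N(\mathbf{E}(k))$ has an exponential polynomial solution with the same bases as the forcing. Subtracting it from $\bxi$ leaves $\y(k+1)=\J\y(k)+\mathbf{r}(k)$.

Choose $\varepsilon'\in(\rho\varepsilon,\sqrt\rho\,\varepsilon)$ that is not the modulus of an eigenvalue. On the generalized eigenspaces with $|\lambda|<\varepsilon'$, variation of constants gives $\y(k)=O(\varepsilon'^k)$. On the others, there is a constant vector $\y_0$ with
\begin{align}
\y(k)=\J^k\y_0-\sum_{j\ge k}\J^{k-1-j}\mathbf{r}(j)=\J^k\y_0+O(\varepsilon'^k). \nonumber
\end{align}
Thus the supposition holds with $\varepsilon'$ in place of $\varepsilon$, and by iteration it holds for arbitrarily small $\varepsilon$. By (E), the coefficient at each base is eventually the same in all these approximations. This gives the expansion of $\bxi(k)$. Taylor's theorem and \eqref{decay} give that of $\phi(\bxi(k))$.

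\emph{Part 2.} Let $\mathbf{Y}_m(k)$ be the coefficient of $\bxi(k)$ at $\lambda^m$. By nonresonance, a product of elements of $\Gamma$ equals $\lambda^m$, $m\le M$, only if each factor is a nonnegative power of $\lambda$. Hence the coefficient of $\phi(\bxi(k))$ at $\lambda^m$ is $[z^m]\phi(\sum_{p=1}^M\mathbf{Y}_p(k)z^p)$. Applying this to \eqref{dyn} gives
\begin{align}
\lambda^m\mathbf{Y}_m(k+1)-\J\mathbf{Y}_m(k)=\sum_{l\in\II}\e_l\,[z^m]\sum_{p=2}^mc_{l,p}\Big(\sum_{j=1}^{m-1}\e_l^\top\mathbf{Y}_j(k)z^j\Big)^p. \nonumber
\end{align}
For $m=1$ the right side is zero. Since $\lambda$ is simple, the polynomial solutions are the constants $A_\lambda\vv$. For $m\ge2$, the matrix $\lambda^m\Id-\J$ is invertible, so comparison of leading coefficients shows that there is at most one polynomial solution. By induction and \eqref{defK}, it is $A_\lambda^m\K^{(m)}$.

\section*{Appendix B: Proof of Proposition \ref{prop:alg}}
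We use two standard facts on a non-archimedean absolute value \cite{La}. It extends to the algebraic closure of its field. By Gauss's lemma, the largest absolute value of a coefficient of a monic polynomial equals $\prod\max\{1,|\zeta|\}$ over its roots $\zeta$.

\emph{Step 1: the set $\Lambda$.} For $l\in\II$, let $\J_l$ be $\J$ without row and column $l$. Let $\mathbb{F}_l$ be the field generated by the weights and the $a_j$, $j\ne l$. Then
\begin{align}
\det(\zeta\Id-\J)=\chi_0(\zeta)-a_l\chi_1(\zeta),\qquad \chi_1(\zeta)=\det(\zeta\Id-\J_l), \label{char}
\end{align}
where $\chi_0$ and $\chi_1$ are monic over $\mathbb{F}_l$, of degrees $n$ and $n-1$. Call an eigenvalue $\lambda$ of $\J$ \emph{$l$-mobile} if $\chi_1(\lambda)\ne0$. Let $\Lambda$ consist of the eigenvalues that are $l$-mobile for some $l\in\II$.

Let $\lambda$ be $l$-mobile. Its left and right eigenvectors have nonzero $l$th entry, since otherwise $\lambda$ would be an eigenvalue of $\J_l$. Since $a_l=\chi_0(\lambda)/\chi_1(\lambda)$, the number $\lambda$ is transcendental over $\mathbb{F}_l$. In particular, it is neither zero nor an eigenvalue of $\W$.

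Give $\mathbb{F}_l(\lambda)$ the absolute value $|\cdot|_*=2^{\deg}$, with degree taken in $\lambda$, and extend it. Then $|\lambda|_*=|a_l|_*=2$. Gauss's lemma applied to \eqref{char} shows that $\lambda$ is simple and that
\begin{align}
|\mu|_*\le1\quad\text{for every other eigenvalue }\mu. \label{dom}
\end{align}
Suppose that $\lambda^M=\lambda^p\nu$, where $\nu$ is a product of other eigenvalues. By \eqref{dom}, $p\ge M$, and $\lambda^{p-M}\nu=1$. All eigenvalues have ordinary modulus less than one, so $p=M$ and the product $\nu$ is empty. This proves part 1.

\emph{Step 2: one eigenvalue near each $a_l$.} Give the field generated by the weights and all the $a_l$ the absolute value $|\cdot|_\circ=2^{\deg}$, now with total degree in the $a_l$, and extend it. Modulo elements of absolute value less than one, $\J/a_l$ is diagonal, and only its $l$th diagonal entry equals one. Hence $\J$ has an eigenvalue $\mu_l$ with $|\mu_l-a_l|_\circ<2$, while $\J_l$ has none. Thus $\mu_l$ is $l$-mobile, $|\mu_l|_\circ=2$, and the $\mu_l$ are distinct. For $j\ne l$ we have $|\mu_l-a_j|_\circ=2$. Row $j$ of the eigenvector equation therefore gives $|v_j|_\circ\le\frac12\max_p|v_p|_\circ$, so
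\begin{align}
|v_j|_\circ<|v_l|_\circ\quad\text{for the eigenvector $\vv$ of $\mu_l$ and all } j\ne l. \label{loc}
\end{align}

\emph{Step 3: for each $i\in\II$, two distinct members of $\Lambda$ have eigenvectors that are nonzero at $i$.} By (A2), there is a path from a follower $l$ to $i$. Let $\mathbf{p}$ and $\mathbf{q}^\top$ be column and row $l$ of $\W$, without entry $l$.

Suppose that $l\ne i$. Normalize the eigenvector of $\mu_l$ by $v_l=1$. Then $v_i$ is the value at $\zeta=\mu_l$ of
\begin{align}
\e_i^\top(\zeta\Id-\J_l)^{-1}\mathbf{p}=\sum_{j\ge0}\zeta^{-j-1}\e_i^\top\J_l^j\mathbf{p}. \nonumber
\end{align}
One coefficient of this series is the total weight of the shortest paths from $l$ to $i$, which is positive. So this is a nonzero rational function over $\mathbb{F}_l$, and $v_i\ne0$ by transcendence. The eigenvalues $\mu_l$ and $\mu_i$ are as required.

Suppose that $l=i$. The Schur complement formula gives $\chi_0/\chi_1=\zeta-\mathbf{q}^\top(\zeta\Id-\J_l)^{-1}\mathbf{p}$. The last term is strictly proper, and it is nonzero by the same argument applied to the shortest cycles through $i$. In lowest terms, therefore, $\chi_0/\chi_1=U/V$ with $\deg U=\deg V+1\ge2$. Each root of $U-a_iV$ is an eigenvalue at which $U/V=a_i$. It is thus transcendental over $\mathbb{F}_i$, hence $i$-mobile and simple. Any two of these roots are as required.

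\emph{Step 4: differentiating in a new Taylor coefficient.} Fix $i\in\II$. Treat all $c_{l,m}$ as indeterminates, and solve \eqref{sys} over the field of complex rational functions in them. Its equation of order $m\ge2$ reads
\begin{align}
\bet^\top\K^{(m)}=h_mv_i^m+\sum_{p=2}^{m-1}h_p\,[z^m]K_i(z)^p. \label{ordm}
\end{align}
The last sum involves only $\K^{(1)},\ldots,\K^{(m-1)}$. Since $v_i\ne0$ for some $\lambda\in\Lambda$, the vector $\bet$ determines the $h_m$ recursively.

The spaces of vectors $\bet$ that extend to solutions decrease with $M$, so they are constant from some $M_0$ on. The final space has a basis whose entries are polynomials in the $c_{l,m}$ with $m\le M_0$. Let $\bet$ belong to this basis, and put
\begin{align}
r_l(\zeta)\triangleq\bet^\top(\zeta\Id-\J)^{-1}\e_l. \nonumber
\end{align}
For $m>M_0$, none of $\bet$, $h_p$ and $\K^{(p)}$, $p<m$, involves $c_{l,m}$. By \eqref{defK}, differentiating \eqref{ordm} gives $v_l^mr_l(\lambda^m)=v_i^m\,\partial h_m/\partial c_{l,m}$. The derivative is the same for all members of $\Lambda$. Hence, for $\lambda,\mu\in\Lambda$ with eigenvectors $\vv,\vv'$,
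\begin{align}
(v_i'v_l)^m\,r_l(\lambda^m)=(v_iv_l')^m\,r_l(\mu^m),\qquad m>M_0,\ l\in\II. \label{two}
\end{align}

\emph{Step 5: all $r_l$ vanish.} It suffices to prove this after substituting arbitrary complex numbers for the indeterminates, so we may take $\bet\in\mathbb{C}^n$. Suppose that $r_l\not\equiv0$. In the ordinary modulus, $\lambda^m\to0$ and $\mu^m\to0$. Recall also that $y^m\to1$ forces $y=1$.

If $l\ne i$, take $\lambda=\mu_l$ and $\mu=\mu_i$, with $v_l=v_i'=1$. Let $\zeta^p$, $p\in\mathbb{Z}$, be the lowest power in the Laurent series of $r_l$ at zero. Then \eqref{two} gives $(v_iv_l'\mu^p/\lambda^p)^m\to1$, so $v_iv_l'\mu^p=\lambda^p$. This is impossible, because $|\lambda|_\circ=|\mu|_\circ$, while $|v_iv_l'|_\circ<1$ by \eqref{loc}.

If $l=i$, take the pair from Step 3. Then \eqref{two} becomes $r_i(\lambda^m)=r_i(\mu^m)$. The function $r_i$ vanishes at infinity, so it is not constant. Subtract the constant term of its Laurent series at zero, and let $\zeta^p$, $p\ne0$, be the lowest remaining power. As before, $\lambda^p=\mu^p$, which contradicts \eqref{dom}.

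Thus $\bet^\top\J^k\B=\mathbf{0}$ for all $k$, that is, $\bet\perp\RR$. Then \eqref{ordm} gives $h_m=0$ for all $m$. For $M\ge M_0$, the system therefore has rank $\dim\RR+M-1$, and some minor of this size is a nonzero polynomial. Wherever that minor is nonzero, the trivial solutions are the only ones. The product of these minors over $i\in\II$ proves part 2.

\section*{Appendix C: Proof of Proposition \ref{prop:gen}}
We perturb only the functions $g_{l,d(l)}$. Adding $\psi$ to one of them adds $(u_{d(l)}-s_l)\psi(|y-u_{d(l)}|)$ to $f_l(y)$. The factor is nonzero by (A1).

\emph{Step 1: moving the equilibrium.} Choose new follower coordinates close to those of $\x^*$. The equilibrium equations of the non-followers define a contraction of their unit cube, so they have a unique solution there, close to the old one. Adding small constants to the $g_{l,d(l)}$ makes the follower equations hold too. Hence the $x_l^*$, $l\in\II$, can be moved freely. In particular, the open conditions that $g$ is regular and that $t_l^*\ne t_l(0)$ are dense.

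\emph{Step 2: condition G1.} Let $g$ be regular. Adding $\varepsilon(t-t_l^*)^m$, $m\ge1$, to $g_{l,d(l)}$ preserves $\x^*$. It changes the $m$th Taylor coefficient of $f_l$ by $\pm(u_{d(l)}-s_l)\varepsilon$ and leaves the others alone. We first make the $a_l$ algebraically independent over the field of the weights, which is countable. We then choose $M$ large and move the $c_{l,m}$ off the zero set in Proposition~\ref{prop:alg}. Both perturbations can be arbitrarily small, so G1 holds on a dense set.

Condition G1 persists near any point where it holds. Indeed, the Taylor coefficients, the eigenvalues and the eigenvectors of simple eigenvalues vary continuously. Nonresonance of order $M$ amounts locally to finitely many inequalities, since all long products have modulus below $|\lambda|^M/2$. The rank of \eqref{sys} cannot drop under small perturbations, and the trivial solutions remain solutions.

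\emph{Step 3: isolation.} Fix $l\in\II$. Let $(\mathrm{D}_k)$ be the open condition that $t_l^*,t_l(0),\ldots,t_l(k)$ are pairwise distinct. Step 1 shows that $(\mathrm{D}_0)$ is dense. Given $(\mathrm{D}_k)$, add $\varepsilon\psi$, where $\psi$ equals one at $t_l(k)$ and vanishes at the other listed points. This preserves $\x^*$ and $\x(0),\ldots,\x(k)$, and it shifts $x_l(k+1)$ by $(u_{d(l)}-s_l)\varepsilon$. Hence $(\mathrm{D}_{k+1})$ holds for all small $\varepsilon\ne0$. By induction, every $(\mathrm{D}_k)$ is dense.

Now fix $k_0$. Near a point where $(\mathrm{D}_{k_0})$ holds, \eqref{decay} gives a single $k_1\ge k_0$ such that $|t_l(k)-t_l^*|<\frac12|t_l(k_0)-t_l^*|$ for all $k>k_1$. In that neighborhood, $(\mathrm{D}_{k_1})$ implies that $t_l(k_0)$ is isolated. Isolation of $t_l(k_0)$ is therefore dense. It is open because the trajectory depends continuously on $g$, uniformly in time. In particular, G3 is open and dense.

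\emph{Step 4: amplitudes.} We work in a small neighborhood of a point satisfying G1. Let $\lambda\in\Lambda$ have right and left eigenvectors $\vv$ and $\y$, chosen continuously, with $\y^\top\vv=1$ and $y_l\ne0$ for a follower $l$. We use the classical limit construction of an eigenfunction; see \cite{St,KR}.

Put $G(\bxi)=F(\x^*+\bxi)-\x^*$, and choose $q\ge1$ with $\rho^{q+1}<|\lambda|$. There is a unique polynomial $\pi(\bxi)=\y^\top\bxi+(\text{terms of degrees }2,\ldots,q)$ such that
\begin{align}
Z(\bxi)\triangleq\pi(G(\bxi))-\lambda\pi(\bxi)=O(\|\bxi\|^{q+1}). \nonumber
\end{align}
It is found degree by degree. On forms of degree $m\ge2$, the eigenvalues of $\pi\mapsto\pi\circ\J-\lambda\pi$ are the differences between products of $m$ eigenvalues and $\lambda$, and these are nonzero. The polynomial depends continuously on $g$. On a small ball define
\begin{align}
\Phi(\bxi)\triangleq\lim_{k\to\infty}\lambda^{-k}\pi(G^k(\bxi))=\pi(\bxi)+\sum_{k\ge0}\lambda^{-k-1}Z(G^k(\bxi)). \nonumber
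\end{align}
The $k$th term and its gradient are $O((\rho^{q+1}/|\lambda|)^k\|\bxi\|^q)$, locally uniformly in $g$. Hence $\Phi$ is $C^1$ in $\bxi$, it is jointly continuous in $(g,\bxi)$, and $\nabla\Phi=\y+O(\|\bxi\|)$. Shrink the ball so that $\partial\Phi/\partial\xi_l\ne0$ on it. Fix $k_0$ such that $\bxi(k_0+1)$ lies in its interior for all $g$ in the neighborhood.

The same estimate gives $\pi(\bxi(k))=\lambda^{k-k_0-1}\Phi(\bxi(k_0+1))+O(\rho^{(q+1)k})$. By Lemma~\ref{lem:exp}, the coefficient of this sequence at $\lambda$ is $A_\lambda$. So (E) yields
\begin{align}
A_\lambda=\lambda^{-k_0-1}\Phi(\bxi(k_0+1)), \nonumber
\end{align}
and the condition $A_\lambda\ne0$ is open.

For density, Step 3 lets us assume that $t_l(k_0)$ is isolated. Add $\varepsilon\psi$, where $\psi(t_l(k_0))=1$ and the support of $\psi$ avoids the closure of the other $t_l(k)$. This does not change $F$ near $\x^*$. For small $\varepsilon$, the new trajectory meets the support only at time $k_0$, and it follows the old map at all other times. Its amplitude is therefore
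\begin{align}
\lambda^{-k_0-1}\Phi\big(\bxi(k_0+1)+(u_{d(l)}-s_l)\varepsilon\,\e_l\big), \nonumber
\end{align}
with the old $\Phi$ and $\bxi$. This has nonzero derivative in $\varepsilon$, so it is nonzero for all small $\varepsilon\ne0$.

Since $\Lambda$ is finite, G2 is open and dense near each point that satisfies G1. Together with Steps 2 and 3, this proves the proposition.

\section*{Appendix D: Proof of Lemma \ref{lem:key}}
Let $\tau$ be the least of $\omega$ and the numbers $|\lambda|^M$, $\lambda\in\Lambda$. By Lemma~\ref{lem:exp} and G2, the vector $\bet$ and the Taylor coefficients $h_2,\ldots,h_M$ of $h$ solve \eqref{sys}. By G1, $\bet\perp\RR$ and $h_2=\cdots=h_M=0$.

Every base in the expansion of $h(\xi_i(k))$ is then a product of at least $M+1$ eigenvalues, so its modulus is less than $\omega$. Hence $\bet^\top\bxi(k)=O(\varepsilon^k)$ for some $\varepsilon<\omega$. On the other hand, \eqref{quot} gives $\bet^\top\bxi(k)=\bet^\top\W^k\bxi(0)$. For $k\ge n$, this is an exponential polynomial whose bases have modulus at least $\omega$. By (E), it vanishes for $k\ge n$. Using \eqref{quot} again, we get $\bet^\top\W^k\bb=\bet^\top\Delta(k)=0$ for $k\ge n$. Thus $\bet\in\ker\Cm^\top$.

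\section*{Appendix E: Proof of Theorem \ref{thm:main}}
\emph{Parts 1 and 3.} Take a candidate and $i\in\II$. Put $\bde=\tilde\w_i-\w_i$ and $H=f_i-\tilde f_i$, so that $\bde^\top\x(k)=H(x_i(k))$. Subtracting the limit as $k\to\infty$ gives
\begin{align}
\bet^\top\bxi(k)=h(\xi_i(k)),\qquad \bet\triangleq\bde-H'(x_i^*)\e_i,\qquad h(y)\triangleq H(x_i^*+y)-H(x_i^*)-H'(x_i^*)y. \label{rel}
\end{align}
By Lemma~\ref{lem:key}, $\bet\in\ker\Cm^\top$, and in particular $\eta_i=0$. Since $\delta_i=0$, we get $H'(x_i^*)=0$ and $\bde=\bet$. Also $\tilde f_i'(x_i^*)=a_i\ne0$, so $i$ is a follower of the candidate.

Conversely, let $\bet\in\ker\Cm^\top$. By \eqref{quot} and the Cayley--Hamilton theorem, $\bet^\top\x(k)$ is constant for $k\ge n$. By G3, there is a smooth $\psi$, equal to a constant plus $n$ bump functions, such that
\begin{align}
(u_{d(i)}-s_i)\,\psi(t_i(k))=-\bet^\top(\x(k)-s_i\mathbf{1}) \label{comp}
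\end{align}
for all $k\ge0$. Replace $\w_i$ by $\w_i+\varepsilon\bet$ and $g_{i,d(i)}$ by $g_{i,d(i)}+\varepsilon\psi$. By \eqref{comp}, the right side of \eqref{dyn} is unchanged along the trajectory. Taking $\varepsilon=1$ gives a candidate with row $\w_i+\bet$, which proves part 1. Under the sign condition of part 3, the new row is nonnegative for small $\varepsilon>0$, and the strict inequalities \eqref{adm} persist. This proves part 3.

\emph{Part 2.} If $\rank\Cm<n$, the construction above changes $\W$ without adding a follower. Now let $\rank\Cm=n$, and take a candidate with at most $|\II|$ followers. By part 1, its follower set is $\II$ and its follower rows are correct. For $j\notin\II$, both $f_j$ and $\tilde f_j$ are constant, so $(\tilde\w_j-\w_j)^\top\bxi(k)=0$ for all $k$. Lemma~\ref{lem:key} with $h=0$ gives $\tilde\w_j=\w_j$.

\section*{Appendix F: Proofs of Corollaries \ref{cor:graph} and \ref{cor:bias}}
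We use the structural controllability theorem \cite{Lin,SP}. A pair of matrices with a given zero pattern is controllable for almost all values of its free entries if and only if two conditions hold: every state can be reached from an input, and every set $\mathbb{S}$ of states has at least $|\mathbb{S}|$ in-neighbors among the states and inputs. Here each follower has her own input, and rescaling the columns of $\B$ does not affect controllability. The hypotheses of Corollary~\ref{cor:graph} therefore give $\RR=\mathbb{C}^n$ for almost all weights.

If instead a set $\mathbb{S}$ of non-followers has fewer than $|\mathbb{S}|$ neighbors, the corresponding rows of $\W$ are dependent. Some $\bet\ne\mathbf{0}$ supported on $\mathbb{S}$ then satisfies $\bet^\top\W=\mathbf{0}$ and $\bet^\top\B=\mathbf{0}$, so $\rank\Cm<n$.

For Corollary~\ref{cor:bias}, every candidate has $\tilde\w_i=\w_i$, so $f_i-\tilde f_i$ vanishes at every $x_i(k)$. We have $\xi_i(k)\ne0$ infinitely often, since otherwise Lemma~\ref{lem:key} would put $\e_i$ in $\ker\Cm^\top$. A smooth function whose zeros accumulate at $x_i^*$ has zero Taylor series there. With one known source, \eqref{dyn} then determines the Taylor series of the bias function at $t_i^*$, and this determines an analytic function.

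\section*{Appendix G: Proof of Proposition \ref{prop:finite}}
By Step 3 of Appendix C, condition $(\mathrm{D}_T)$ holds for all followers on an open dense set. Write the new row as $\w_i+\bet$. Lagrange interpolation gives a polynomial $\psi$, linear in $\bet$, that satisfies \eqref{comp} for $0\le k\le T$. Adding $\psi$ to $g_{i,d(i)}$ reproduces the record, and the result is admissible for small $\bet$.

\section*{Appendix H: Proof of Theorem \ref{thm:alg}}
Fix a follower $i$, a number $\varepsilon\in(0,\tau)$, and $q\ge2$ with $\rho^{q+1}<\varepsilon$. For real $\boldsymbol{\vartheta}=(\bet,h_0,h_2,\ldots,h_q)$, put
\begin{align}
y_{\boldsymbol{\vartheta}}(k)\triangleq\bet^\top\bxi(k)-h_0-\sum_{p=2}^qh_p\xi_i(k)^p. \nonumber
\end{align}
We first show that there are constants $C$ and $L$ such that, for all $\boldsymbol{\vartheta}$ and all $m\ge L$,
\begin{align}
\|\bet\|\le Cm^L\tau^{-m}\Big(\max_{m\le k\le2m}|y_{\boldsymbol{\vartheta}}(k)|+\|\boldsymbol{\vartheta}\|\varepsilon^m\Big). \label{quant}
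\end{align}
By Lemma~\ref{lem:exp}, $y_{\boldsymbol{\vartheta}}(k)=E_{\boldsymbol{\vartheta}}(k)+O(\|\boldsymbol{\vartheta}\|\varepsilon^k)$, where $E_{\boldsymbol{\vartheta}}$ collects the bases of modulus at least $\varepsilon$ and is linear in $\boldsymbol{\vartheta}$. All $E_{\boldsymbol{\vartheta}}$ solve one linear recurrence with nonzero characteristic roots, say of order $L$. Give its solution space the norm $\max_{0\le k<L}|E(k)|$. On this space, let $S$ be the shift, and let $\Pi$ keep the bases of modulus at least $\tau$.

If $\Pi E_{\boldsymbol{\vartheta}}=0$, the base $1$ gives $h_0=0$, and then Lemma~\ref{lem:key} and \eqref{rank} give $\bet=\mathbf{0}$. By linearity, $\|\bet\|=O(\|\Pi E_{\boldsymbol{\vartheta}}\|)$. Moreover, $\Pi E_{\boldsymbol{\vartheta}}=(S^{-m}\Pi)S^mE_{\boldsymbol{\vartheta}}$ and $\|S^{-m}\Pi\|=O(m^L\tau^{-m})$. This proves \eqref{quant}.

\emph{Non-followers.} For $j\notin\II$, the true row passes the test in the algorithm. Any row that passes gives $y_{\boldsymbol{\vartheta}}=0$ on the window, with $\bet=\hat\w_j-\w_j$, $|h_0|=O(\|\bet\|)$ and $h_2=\cdots=h_q=0$. By \eqref{quant}, $\|\bet\|\le o(1)\|\bet\|$, so $\bet=\mathbf{0}$ for large $m$.

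\emph{Detection of followers.} Suppose that $i$ passes the test. Expanding $f_i$ to degree $q$ at $x_i^*$ gives $y_{\boldsymbol{\vartheta}}=O(\varepsilon^m)$ on the window, with $\bet=\hat\w_i-\w_i-a_i\e_i$ and $\boldsymbol{\vartheta}$ bounded. Since $\eta_i=-a_i\ne0$, this contradicts \eqref{quant} for large $m$.

\emph{Rows of followers.} For large $m$, the true row and the Taylor polynomial of $f_i$ of degree $q$ at $x_i(m)$ are feasible for the linear program. Their residual is $O(\varepsilon^m)$, so the optimal residual is $O(\varepsilon^m)$ too. In an optimal solution, the terms of degree above $q$ contribute at most $m\sum_{p>q}|x_i(k)-x_i(m)|^p=O(m\varepsilon^m)$.

Drop those terms, subtract the two fits, and expand the resulting polynomial about $x_i^*$. This gives $y_{\boldsymbol{\vartheta}}=O(m\varepsilon^m)$ on the window, with $\|\boldsymbol{\vartheta}\|=O(m)$ and $\eta_j=\hat w_{i,j}-w_{i,j}$ for $j\ne i$. By \eqref{quant},
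\begin{align}
\|\hat\w_i-\w_i\|=O\big(m^{L+1}(\varepsilon/\tau)^m\big). \nonumber
\end{align}
Neither $\tau$ nor the algorithm depends on $\varepsilon$. Choosing $\varepsilon<\tau\min\{1,\kappa\}$ completes the proof.

\section*{Appendix I: Proof of Theorem \ref{thm:smooth}}
\emph{Part 1.} By Lemma~\ref{lem:exp}, the bases of largest modulus in the expansion of $\bxi(k)$ are eigenvalues, and their coefficients are constant. Hence $\bxi(k)=O(|\lambda_1|^k)$. Since $\sigma>\sigma^*\ge1$, each row $i$ of a $C^\sigma$ candidate gives the relation \eqref{rel}. Write $h(y)=\bar h(y)+O(|y|^\sigma)$, where $\bar h$ is a polynomial with no constant or linear term. Then
\begin{align}
\bet^\top\bxi(k)-\bar h(\xi_i(k))=O(|\lambda_1|^{\sigma k}),\qquad |\lambda_1|^\sigma<|\lambda_n|. \nonumber
\end{align}
By (E), the coefficient of the left side at each eigenvalue $\lambda$ is zero. By Lemma~\ref{lem:exp}, it equals $A_\lambda\bet^\top\vv$. The eigenvectors form a basis, so $\bet=\mathbf{0}$. Since $\delta_i=0$, we get $\bde=\mathbf{0}$.

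\emph{Part 2.} Here $\bxi(k)=\J^k\bxi(0)$. The matrix $\J$ is nonnegative and irreducible, and $a_i=\gamma_is_i>0$. By the Perron--Frobenius theorem, $\lambda_1>|\lambda_2|$, and $\lambda_1$ has a positive eigenvector $\vv$. Thus $\xi_i(k)/\lambda_1^k$ has a nonzero limit. Together with the distinctness hypothesis, this gives $\kappa>0$ with $|\xi_i(k')-\xi_i(k)|>\kappa\lambda_1^k$ for all $k'\ne k$.

Let $\bet\ne\mathbf{0}$ be the real or imaginary part of a left eigenvector of $\lambda_n$. Then $\bet^\top\vv=0$ and $\bet^\top\bxi(k)=O(|\lambda_n|^k)$. Take a smooth $\psi$ supported in $[-1,1]$ with $\psi(0)=1$, and put
\begin{align}
H(y)\triangleq\sum_{k\ge0}\bet^\top\bxi(k)\;\psi\Big(\frac{y-\xi_i(k)}{\kappa\lambda_1^k}\Big). \nonumber
\end{align}
The $k$th term has $C^\sigma$ norm $O(|\lambda_n|^k\lambda_1^{-\sigma k})$, which is summable for $\sigma<\sigma^*$. Hence $H\in C^\sigma$, and $H(\xi_i(k))=\bet^\top\bxi(k)$ for all $k$. The vector $\bde=\bet-\eta_i\e_i$ is nonzero, because $\bet^\top\vv=0$ and $v_i>0$. The required candidate is
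\begin{align}
\tilde\w_i=\w_i+\bde,\qquad \tilde f_i(y)=f_i(y)-\bde^\top\x^*-H(y-x_i^*)+\eta_i(y-x_i^*). \nonumber
\end{align}

\end{document}
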